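\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Exact Scalarization Gap of Random Pareto Fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many Pareto-optimal points of a random sample with $d$ criteria are missed by scalarization. Hsiao, Xu, Calder and Hero proved that linear scalarization misses a fraction between $(d-1)/(4d-2)$ and $1-d!/d^d$. We determine the limiting fraction for every weighted $\ell_p$ scalarization, and for a class of densities that may vanish or blow up along the coordinate hyperplanes. In their setting the fraction is $1-d!/(d+1)^{d-1}$. For many criteria there is a threshold at $p=d$: if $d/p\to A$, the fraction of the front that is found tends to $\sin(\pi A)/(\pi A)$ for $A<1$ and to zero for $A\ge1$. For fixed $d$ we also prove variance asymptotics and a central limit theorem with the optimal rate for the number of missed points. The results for fixed $d$ hold as well for the dependent pairwise dissimilarities used in Pareto depth analysis.
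\end{abstract}

\begin{IEEEkeywords}
Pareto front, scalarization gap, dyads, random convex hull, phase transition, normal approximation
\end{IEEEkeywords}

\section{Introduction}

Data samples can often be compared under several criteria whose relative importance is unknown. One may then \emph{scalarize}, that is, minimize a weighted combination of the criteria for many choices of weights, or one may work with Pareto fronts. Hsiao, Xu, Calder and Hero \cite{HXCH} took the second route in their Pareto depth analysis (PDA) method for anomaly detection. It sorts \emph{dyads}, the vectors of dissimilarities between pairs of samples, into successive fronts.

Their case for PDA rests on the Scalarization Gap Theorem. Take $n$ independent points in $[0,1]^d$ with a common density that is bounded, bounded away from zero, and continuous at the origin. Let $K_n$ count the Pareto-optimal points, and let $L_n$ count those found by linear scalarization. The theorem states that
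\begin{equation}\label{eq:old}
\frac{d-1}{4d-2}+o(1)\le \frac{E(K_n-L_n)}{c_{n,d}}\le 1-\frac{d!}{d^d}+o(1),
\qquad c_{n,d}:=\frac{(\log n)^{d-1}}{(d-1)!}\sim E(K_n).
\end{equation}
The lower bound never exceeds $1/4$, and dyads are not covered because they are dependent. Simulations in \cite{HXCH} suggested that the missed fraction tends to $1$ as $d\to\infty$, and that \eqref{eq:old} holds for dyads.

We close the gap in \eqref{eq:old} and prove both statements. Our main formula applies more widely, to densities that behave locally like $\prod_i x_i^{a_i-1}$. This generality is needed for two reasons. First, a distance between $m$-dimensional features has a density of order $x^{m-1}$ near zero, so the hypotheses of \eqref{eq:old} fail when $m\ge2$. Second, raising the criteria to the power $p$ turns weighted $\ell_p$ scalarization into linear scalarization with exponents $a_i/p$. We can therefore ask how nonlinear a scalarization must be in order to see a positive part of the front. In the setting of \eqref{eq:old} with $d$ large, the answer is that $p$ must exceed $d$. We also describe the fluctuations of the gap around its mean.

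Section \ref{related} reviews earlier results. Section \ref{fronts} states the theorems for independent points, and Section \ref{dyads} extends them to dyads. Section \ref{examples} evaluates the constants in several models, and Section \ref{con} concludes. The proofs are in the Appendix.

\section{Related work}\label{related}

\subsection{Random Pareto fronts}

For uniform points in the cube, the study of $K_n$ goes back to Barndorff-Nielsen and Sobel \cite{BNS}. Central limit theorems were proved by Baryshnikov \cite{Bar} and Bai et al.~\cite{BDHT}. Bhattacharjee and Molchanov \cite{BM} obtained the optimal rate for Poisson samples by controlling dependence through empty boxes. We borrow that idea and show that empty boxes control scalarization too. Pareto points in growing dimension are studied in \cite{JZ,IJ}. Raising the criteria to a power in order to convexify a front is a known device \cite{Li}; we are not aware of an earlier count of the points that it recovers from a random front.

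\subsection{Random convex hulls}

Affentranger and Wieacker \cite{AW} showed that the convex hull of $n$ uniform points in a simple polytope has on average $(1+o(1))\,d(d+1)^{1-d}(\log n)^{d-1}$ vertices per corner. The planar case is due to R\'enyi and Sulanke \cite{RS}, and general polytopes were treated by B\'ar\'any and Buchta \cite{BB}. This number is asymptotic to $c_{n,d}\,d!/(d+1)^{d-1}$. Thus, for independent uniform points and linear scalarization, our constant is essentially contained in \cite{AW}, and we do not claim that case as new. As in those papers, we integrate over facets. For products of beta densities, Besau, Gusakova and Th\"ale \cite{BGT} found the order of the expected number of facets, without the constant.

Variance asymptotics and central limit theorems for hulls of uniform Poisson samples in polytopes appear in \cite{Bar,BR,CY,CQ}, and our rescaling at the corner follows \cite{Bar,CY}. The rates in \cite{BR,CQ} contain powers of $\log\log n$; in the plane these were removed in \cite{GRT}. Such results concern the hull alone and do not determine the fluctuations of the difference $K_n-L_n$. For these we use the inequality of Last, Peccati and Schulte \cite{LPS} and a variance argument of Schulte and Trapp \cite{ST}. Poisson approximation of small pairwise distances, which we use for dyads, goes back to Silverman and Brown \cite{SB}.

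\section{Pareto fronts and the scalarization gap}\label{fronts}

\subsection{Pareto optimality and scalarization}

Let $d\ge2$. Products, quotients, logarithms, exponentials, maxima $x\vee y$ and inequalities of vectors are taken coordinatewise. We write $\one=(1,\dots,1)$, $|z|=\sum_i|z_i|$ and $\Delta=\{w\in\R_+^d:|w|=1\}$. For a vector $a$ we put $x^a=\prod_ix_i^{a_i}$.

Let $Y_1,\dots,Y_n$ be i.i.d.\ with density $f$ on $Q=(0,1]^d$. A sample point $x$ is \emph{Pareto-optimal} if no other sample point $y$ satisfies $y\le x$, and $K_n$ is the number of such points. For $p>0$, let $L_{n,p}$ be the number of sample points that minimize $\sum_iw_ix_i^p$ over the sample for some $w\in\Delta$. Thus $L_n=L_{n,1}$, and $L_{n,p}\le K_n$ almost surely. After rescaling the weights, a point $x$ is counted in $L_{n,p}$ if and only if some $w\in\Delta$ satisfies
\begin{equation}\label{eq:crit}
\sum_iw_i\big((y_i/x_i)^p-1\big)\ge0\quad\text{for all sample points }y.
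\end{equation}
Since $(t^p-1)/p$ is nondecreasing in $p$, so is $L_{n,p}$.

\subsection{Mathematical properties of the gap}

We write the density as
\[
f(x)=h(x)\,\frac{e^{-g(-\log x)}}{x_1\cdots x_d}
\]
and use the following conditions, in which $\alpha,\beta,\sigma,M$ and $\delta\le1$ are positive constants.
\begin{itemize}
\item[(H1)] For $t\ge0$ and $z,u\in\R_+^d$ we have $g(tz)=tg(z)$ and $\alpha|u|\le g(z+u)-g(z)\le\beta|u|$. Moreover, $h\le M$ on $Q$ and $h\ge\sigma$ on $(0,\delta]^d$.
\item[(H2)] For almost every $\theta\in(0,\infty)^d$ there is a number $h_*(\theta)$ such that $h(e^{-r\theta}y)\to h_*(\theta)$ as $r\to\infty$, for all $y\in(0,\infty)^d$.
\end{itemize}
Both conditions hold with $g(z)=|z|$ and $h=f$ if $f$ is bounded, and is continuous and positive at the origin. This includes the setting of \eqref{eq:old}. The choice $g(z)=a\cdot z$ gives $f(x)=h(x)x^{a-\one}$. In general $g$ is Lipschitz, and $\nabla g$ is a vector of local exponents. Define the measure
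\[
\nu(dz)=d!\,\partial_1g(z)\cdots\partial_dg(z)\,dz\quad\text{on }\{z\in\R_+^d:g(z)\le1\}.
\]
It is a probability measure when $g$ is linear.

For $a\in(0,\infty)^d$, let $U_0,\dots,U_d$ be independent points of $\Delta$ with the Dirichlet density proportional to $u^{a-\one}$, and set
\begin{equation}\label{eq:rho}
\rho(a)=\frac{|a|^d}{a_1\cdots a_d}\,E\Big(|\det(U_1,\dots,U_d)|\,\chi_{\{U_0\in\conv(U_1,\dots,U_d)\}}\Big).
\end{equation}
The first theorem identifies $\rho(a)$ as the fraction of the front that linear scalarization finds where the local exponents are $a$.

\begin{theorem}\label{thm:mean}
Assume (H1) and (H2), and fix $p>0$. As $n\to\infty$,
\[
E(K_n)\sim c_{n,d}\int d\nu,\qquad E(L_{n,p})\sim c_{n,d}\int\rho(\nabla g/p)\,d\nu .
\]
\end{theorem}

The second evaluates $\rho$. For real $t>0$ we write $\binom{2t}{t}=\Gamma(2t+1)/\Gamma(t+1)^2$.

\begin{theorem}\label{thm:rho}
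The function $\rho$ is nonincreasing in each variable, and $\rho(\one)=d!/(d+1)^{d-1}$. For $d=2$,
\[
\rho(a_1,a_2)=\binom{2a_1}{a_1}\binom{2a_2}{a_2}\Big/\binom{2a_1+2a_2}{a_1+a_2}.
\]
\end{theorem}

The third concerns fluctuations. Its first part needs no continuity of the density.

\begin{theorem}\label{thm:clt}
Assume (H1), fix $p>0$, and put $G_n=K_n-L_{n,p}$. For large $n$, both $E(G_n)$ and $\Var(G_n)$ lie between two positive multiples of $c_{n,d}$, and
\begin{equation}\label{eq:BE}
\sup_{t\in\R}\left|P\left(\frac{G_n-E(G_n)}{\sqrt{\Var(G_n)}}\le t\right)-\Phi(t)\right|=O\big((\log n)^{-(d-1)/2}\big),
\end{equation}
where $\Phi$ is the standard normal distribution function. If (H2) also holds, then $\Var(G_n)\sim c_{n,d}\int V(\nabla g/p)\,d\nu$, where $V$ is the positive function defined in \eqref{eq:V}, which does not depend on $f$.
\end{theorem}

The rate in \eqref{eq:BE} cannot be improved, because $G_n$ is integer-valued and its variance has order $(\log n)^{d-1}$.

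In the fourth theorem the number of criteria grows with the sample size.

\begin{theorem}\label{thm:high}
Let the points be uniform on $Q$. Suppose that $n,d\to\infty$, with $d/\log n\to\gamma\in[0,1)$ and $d/p\to A\in[0,\infty]$. Then
\[
\frac{E(L_{n,p})}{E(K_n)}\longrightarrow
\begin{cases}
\dfrac{1}{\Gamma(1-A)^{1-\gamma}\,\Gamma\big(1+(1-\gamma)A\big)},&A<1,\\[3mm]
0,&A\ge1.
\end{cases}
\]
\end{theorem}

Together these results give the sharp form of \eqref{eq:old}. Put $\rho_{d,p}=\rho(\one/p)$.

\begin{theorem*}[Sharp Scalarization Gap Theorem]
Let $f$ be a bounded density on $[0,1]^d$ that is continuous and positive at the origin. For every $p>0$, as $n\to\infty$,
\[
E(K_n-L_{n,p})\sim(1-\rho_{d,p})\,c_{n,d},\qquad \Var(K_n-L_{n,p})\sim V(\one/p)\,c_{n,d},
\]
and \eqref{eq:BE} holds. In particular,
\[
E(K_n-L_n)\sim\left(1-\frac{d!}{(d+1)^{d-1}}\right)c_{n,d}.
\]
If $d\to\infty$ and $d/p\to A\in(0,\infty]$, then
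\[
\rho_{d,p}\to\frac{\sin\pi A}{\pi A}\quad\text{for }A<1,\qquad\rho_{d,p}\to0\quad\text{for }A\ge1.
\]
\end{theorem*}

Only the last assertion needs comment. By Theorem \ref{thm:mean}, for each $(d,p)$ we can choose $n\ge e^{d^2}$ so that $E(L_{n,p})/E(K_n)$ is within $1/d$ of $\rho_{d,p}$ for uniform points. Then Theorem \ref{thm:high} applies with $\gamma=0$, and $\Gamma(1-A)\Gamma(1+A)=\pi A/\sin\pi A$.

\section{Pareto fronts on dyads}\label{dyads}

Let $X_1,\dots,X_N$ be i.i.d.\ training samples in any measurable space, and let $D$ be a symmetric measurable function of two samples with values in $[0,1]^d$. The $n=\binom N2$ vectors $D(X_i,X_j)$, $i<j$, are the dyads. Let $f$ be their common density, and define $K_n$ and $L_{n,p}$ from them as before. We need the upper bound in (H1) to persist when one sample is fixed.
\begin{itemize}
\item[(H3)] Almost surely, the conditional law of $D(X_1,X_2)$ given $X_1$ has a density bounded by $Me^{-g(-\log x)}/(x_1\cdots x_d)$.
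\end{itemize}

\begin{theorem}\label{thm:dyad}
Theorems \ref{thm:mean} and \ref{thm:clt} hold, with the same limiting constants, for dyads that also satisfy (H3).
\end{theorem}

The conditions are easy to check for distances. Suppose that $X=(X^1,\dots,X^d)\in\R^{m_1}\times\dots\times\R^{m_d}$ has a bounded density $q$ with bounded support; the blocks may be dependent. Let criterion $l$ be the distance between the $l$th blocks in any norm. Scaling a criterion changes neither count, so we may assume that all distances are at most $1$. The difference of two samples has the density $k(v)=\int q(u+v)q(u)\,du$, which is bounded and continuous, with $k(0)>0$. Polar coordinates in each block give $f(x)=h(x)x^{m-\one}$, where $h(x)$ is a constant times an average of $k$ over a product of spheres of radii $x_1,\dots,x_d$. So (H1) and (H2) hold with $g(z)=m\cdot z$. Replacing $k$ by a translate of $q$ gives (H3).

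Linear scalarization therefore misses the fraction $1-\rho(m_1,\dots,m_d)$ of the first front of dyads. By Theorem \ref{thm:rho}, this is at least $1-d!/(d+1)^{d-1}$ for all such features and norms.

\section{Examples}\label{examples}

\subsection{Scalarization gap for dyads}

The simulations of the gap in \cite{HXCH} use coordinate differences of uniform samples, so $m=\one$. For $d=2$ the fitted curve was $0.314\log n$, and Theorem \ref{thm:dyad} shows that the limiting coefficient is $1/3$. Table \ref{tab} covers the dimensions that were simulated.

\begin{table}[h]
\centering
\caption{Limiting fraction missed by linear scalarization}\label{tab}
\begin{tabular}{lcccccc}
\hline
$d$&2&3&4&5&6&7\\
\hline
Lower bound in \eqref{eq:old}&0.167&0.200&0.214&0.222&0.227&0.231\\
Exact limit&0.333&0.625&0.808&0.907&0.957&0.981\\
Upper bound in \eqref{eq:old}&0.500&0.778&0.906&0.962&0.985&0.994\\
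\hline
\end{tabular}
\end{table}

With two squared coordinate differences, the fraction found is $\rho(\frac12,\frac12)=8/\pi^2$. With two distances between $m$-dimensional features it is $\binom{2m}{m}^2/\binom{4m}{2m}$, which equals $18/35$ for $m=2$ and is asymptotic to $\sqrt{2/(\pi m)}$. So most of the front can be missed with only two criteria.

\subsection{Mixtures}

A finite mixture $f(x)=\sum_kb_kx^{a^{(k)}-\one}$, with $b_k>0$ and $a^{(k)}>0$, satisfies (H1) and (H2) with $g(z)=\min_ka^{(k)}\cdot z$. For $f(x)=x_1+x_2$ on the square, $\nu$ has mass $4/3$ and $\rho(2,1)=3/5$. Hence $E(K_n)\sim\frac43\log n$ and $E(K_n-L_n)\sim\frac8{15}\log n$.

\section{Conclusion}\label{con}

The scalarization gap is determined by the local exponents of the density through \eqref{eq:rho}. It has the same leading mean and variance for dyads as for independent points, and it is asymptotically normal. In the setting of \eqref{eq:old} with many criteria, weighted $\ell_p$ scalarization finds a vanishing part of the front for every $p\le d$. We have no closed form for the variance constant $V$, and Theorem \ref{thm:high} is proved only for independent uniform points. Exact constants for the deeper fronts used by PDA would also be of interest.

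\appendix

We first establish four preliminary results. Theorem \ref{thm:dyad} is proved along with Theorems \ref{thm:mean} and \ref{thm:clt}, since Proposition \ref{prop:poisson} reduces both sampling models to the same Poisson process.

Until the proof of Theorem \ref{thm:high}, the dimension is fixed, (H1) is in force, and $c,C$ denote positive constants independent of $n$. We may take $p=1$. Indeed, raising all coordinates to the power $p$ preserves (H1)--(H3), with $g/p$ in place of $g$, and replaces $\nu$ by its image under $z\mapsto pz$. This map leaves $\nabla g$ unchanged.

\subsection*{Preliminary results}

Let $\eta$ be a Poisson process with intensity $\lambda(dx)=nf(x)\,dx$. Put
\[
\phi(x)=ne^{-g(-\log x)},\qquad \ell(x,y)=|\log x-\log y|,\qquad B(x)=\{y:0<y<x\}.
\]
In the coordinates $z=-\log x$ we have $\lambda(dx)=h\phi\,dz$. By (H1),
\begin{equation}\label{eq:growth}
e^{\alpha\ell(x,y)}\le\phi(y)/\phi(x)\le e^{\beta\ell(x,y)}\qquad\text{for }x\le y\text{ in }Q.
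\end{equation}
Integrating over $\{\delta x/4<y<\delta x/2\}$ and over $B(x)$ gives
\begin{equation}\label{eq:box}
c\phi(x)\le\lambda(B(x/2))\le\lambda(B(x))\le M\int_{B(x)}\phi\,dz\le C\phi(x).
\end{equation}
Let $S=\{\theta>0:g(\theta)=1\}$, and let $\omega$ be the finite measure on $S$ for which $dz=r^{d-1}dr\,\omega(d\theta)$ when $z=r\theta$. The point $x_{t,\theta}=e^{-\theta\log(n/t)}$ has $\phi(x_{t,\theta})=t$, and
\begin{equation}\label{eq:polar}
\int\psi\,d\lambda=\int_S\int_0^n(\psi h)(x_{t,\theta})\,\big(\log(n/t)\big)^{d-1}dt\,\omega(d\theta).
\end{equation}
Here $\log(n/t)\le(1+|\log t|)\log n$ for $n\ge3$.

Call a nonnegative function $u$ on $Q$, or a nonnegative kernel $k$ on $Q^2$, \emph{tame} if for every $\eps>0$ there are $c,C$ such that, for all $n$,
\[
u(x)\le C\phi(x)^{-\eps}e^{-c\phi(x)},\qquad\text{respectively}\qquad
k(x,y)\le C\big(\phi(x)\phi(y)\big)^{-\eps}e^{-c(\phi(x)+\phi(y)+\ell(x,y))}.
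\]
It suffices to check small $\eps$. Sums, products and positive powers preserve each class, and a tame function times a tame kernel is a tame kernel.

\begin{proposition}\label{prop:tame}
If $u,k,k'$ are tame, then $\int k(x,y)\lambda(dy)$ and $\int k(x,v)k'(v,y)\lambda(dv)$ are tame, and $\int u\,d\lambda=O(c_{n,d})$. The kernel
\[
k_0(x,y)=\exp\big(-\lambda(B((x\vee y)/2))\big)
\]
and the function $k_0(x,x)$ are tame.
\end{proposition}

\begin{proof}
For $\eps\le\frac12$, the functions $t^{1-\eps}e^{-ct}$ and $t^{1-2\eps}e^{-ct}$ are bounded, and $e^{-c|z|}$ is integrable on $\R^d$. Together with $\ell(x,v)+\ell(v,y)\ge\frac12\ell(x,y)+\frac12\ell(x,v)$, this gives the first two claims. The third follows from \eqref{eq:polar}. By \eqref{eq:growth}, $t=\phi(x\vee y)$ satisfies $t^2\ge\phi(x)\phi(y)e^{\alpha\ell(x,y)}$ and $2t\ge\phi(x)+\phi(y)$. By \eqref{eq:box}, $k_0(x,y)\le e^{-ct}\le Ct^{-2\eps}e^{-ct/2}$, which gives the last claim.
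\end{proof}

A \emph{configuration} is a set $\zeta\subset(0,\infty)^d$ with finitely many points in each bounded set. Let $\xi_K(x,\zeta)$ indicate that $\zeta\cap B(x)$ is empty. Let $\xi_L(x,\zeta)$ indicate that some $w\in\Delta$ has $w\cdot x\le w\cdot y$ for all $y\in\zeta$. Then $\xi_L\le\xi_K$. Both indicators decrease as $\zeta$ grows, do not depend on whether $x\in\zeta$, and are invariant under scaling of the axes.

For finite $\zeta$ and $H\in\{K,L\}$, put $H(\zeta)=\sum_{x\in\zeta}\xi_H(x,\zeta)$, and let $G=K-L$. Applied to the sample, these functionals give $K_n$, $L_n$ and $G_n$, since almost surely no two points share a coordinate. For dyads with a common training sample, this follows from (H3) and conditional independence. The change in $H$ caused by adding a new point $x$ is
\begin{equation}\label{eq:diff}
\D_xH(\zeta)=\xi_H(x,\zeta)+\sum_{v\in\zeta}\big(\xi_H(v,\zeta\cup\{x\})-\xi_H(v,\zeta)\big).
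\end{equation}
We write $\D^2_{x,y}=\D_y\D_x$.

Say that $x$ and $v$ are \emph{linked} in $\zeta$ if $\zeta\cap B((x\vee v)/2)$ is empty. Adding points can only destroy links. The geometric fact behind our estimates is that
\begin{equation}\label{eq:link}
\xi_H(v,\zeta\cup\{x\})\ne\xi_H(v,\zeta)\quad\Longrightarrow\quad x\text{ and }v\text{ are linked in }\zeta.
\end{equation}
For $H=K$, the left side means that $x<v$ and that $\zeta\cap B(v)$ is empty. For $H=L$, it gives $w\in\Delta$ with $w\cdot x<w\cdot v\le w\cdot y$ for all $y\in\zeta$. Any $y<(x\vee v)/2\le(x+v)/2$ has $w\cdot y<w\cdot v$, and so is not in $\zeta$.

\begin{proposition}\label{prop:mom}
The function $\|\D_xG(\eta)\|_4$ and the kernel $\|\D^2_{x,y}G(\eta)\|_4$ are tame.
\end{proposition}

\begin{proof}
Let $H\in\{K,L\}$, and let $\Nb_x$ be the number of points of $\eta\cup\{x\}$ that are linked to $x$ in $\eta$. By \eqref{eq:diff} and \eqref{eq:link}, $|\D_xH|\le\Nb_x$. The point $x$ is linked to itself with probability $k_0(x,x)$. By the Mecke formula \cite[Theorem 4.4]{LP}, the $j$th factorial moment of the number of other linked points is at most
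\[
\int\min_{i\le j}k_0(x,v_i)\,\lambda(dv_1)\cdots\lambda(dv_j)\le\Big(\int k_0(x,v)^{1/j}\lambda(dv)\Big)^j.
\]
By Proposition \ref{prop:tame}, every moment of $\Nb_x$ is tame.

If $y$ is linked to $x$, then $x$ is linked to itself. Hence $|\D_xH(\eta\cup\{y\})|\le2\Nb_x$ and $|\D^2_{x,y}H|\le3\Nb_x$. By \eqref{eq:link}, the second difference of $\xi_H(v,\cdot)$ vanishes unless $v$ is linked in $\eta$ to both $x$ and $y$. So $\D^2_{x,y}H=0$ unless $x$ and $y$ are linked, or some $v\in\eta$ is linked to both. Therefore
\[
P(\D^2_{x,y}H\ne0)\le k_0(x,y)+\int k_0(x,v)^{1/2}k_0(v,y)^{1/2}\lambda(dv),
\]
which is tame. Finally, $\|\D^2_{x,y}H\|_4\le3\|\Nb_x\|_8\,P(\D^2_{x,y}H\ne0)^{1/8}$.
\end{proof}

\begin{proposition}\label{prop:poisson}
An i.i.d.\ sample, or a sample of dyads satisfying (H3), can be coupled with $\eta$ so that
\[
E\big((K_n-K(\eta))^2+(L_n-L(\eta))^2\big)=O(n^{-1/7}).
\]
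\end{proposition}

\begin{proof}
Call two dyads adjacent if they share a training sample. This defines a dependency graph with degrees below $2N=O(\sqrt n)$. In the i.i.d.\ model no points are adjacent. Let $W=\{x\in Q:\phi(x)\le(\log n)^2\}$.

We first show that points outside $W$ can be discarded. Consider the boxes $B=B(e^{-j})$ with $j\in\mathbb Z_+^d$ and $\phi(e^{-j})\ge e^{-\beta d}(\log n)^2$. There are $O((\log n)^d)$ of them. For $x\notin W$, the box $B(x)$ contains one of them, namely that with $j=\lceil-\log x\rceil$. By \eqref{eq:box}, in the Poisson and i.i.d.\ models each is empty with probability at most $e^{-c(\log n)^2}$.

For dyads we use Janson's form of Suen's inequality \cite[Theorem 3]{Jan}. Consider indicators with a dependency graph. Let $\Lambda_1$ be the sum of their means, $\Lambda_2$ the sum of $E(II')$ over adjacent pairs, and $\Lambda_3$ the largest sum of means over the neighbors of one vertex. Then all the indicators vanish with probability at most
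\[
\exp\big(-\min\{\Lambda_1^2/(8\Lambda_2),\ \Lambda_1/(6\Lambda_3),\ \Lambda_1/2\}\big).
\]
Apply this to the events that the dyads lie in $B$, each of probability $q=\lambda(B)/n$. We have $\Lambda_1=nq$ and $\Lambda_3\le2Nq$. Conditioning on the shared sample and using (H3) and \eqref{eq:box} gives $\Lambda_2\le CnNq^2$. So $B$ is empty with probability at most $e^{-c\min\{N,\lambda(B)\}}$, which is again at most $e^{-c(\log n)^2}$.

If none of the boxes is empty, each point outside $W$ lies strictly above another point, and hence, by iteration, strictly above a point in $W$. Deleting the points outside $W$ then changes neither $K$ nor $L$. In all three models, the deletion therefore causes a mean square error $O(1/n)$.

Next we compare the processes on $W$. The computation in \eqref{eq:polar} gives $\int_W\phi\,dz=O((\log n)^{d+1})$. So a sample point lies in $W$ with probability $O((\log n)^{d+1}/n)$, and for a dyad this remains true given one of its two training samples. We use \cite[Theorem 2]{AGG}. Suppose that each indicator in a finite family is independent of the collection of those outside a specified neighborhood containing it. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ is the sum of $E(I)E(I')$ over ordered neighboring pairs, including equal ones, and $b_2$ is the sum of $E(II')$ over distinct ordered neighboring pairs.

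Partition $W$ into finitely many cells, and take one indicator for each sample point and each cell. Two indicators are neighbors if their sample points are equal or adjacent. Uniformly in the partition,
\[
b_1+b_2\le Cn^{3/2}\big((\log n)^{d+1}/n\big)^2=O(n^{-1/3}).
\]
The cell counts of refining dyadic partitions generate the $\sigma$-field of finite configurations. Hence the sample and $\eta$ can be coupled to agree on $W$ outside an event $F$ of probability $O(n^{-1/3})$.

Let $T$ and $T'$ be their numbers of points in $W$. Nonadjacent points are independent, so $E(T^2)\le\lambda(W)+\lambda(W)^2+b_2=E(T'^2)+b_2$. Since $T=T'$ off $F$,
\[
E\big((T^2+T'^2)\chi_F\big)\le b_2+2E(T'^2\chi_F)\le b_2+2\big(E(T'^4)P(F)\big)^{1/2}=O(n^{-1/7}).
\]
The restricted values of $K$ and $L$ agree off $F$ and are bounded by $T$ and $T'$, which completes the proof.
\end{proof}

In this coupling the means and standard deviations differ by $O(n^{-1/14})$. The counts are integers, so they differ with probability $O(n^{-1/7})$. It is therefore enough to prove Theorems \ref{thm:mean} and \ref{thm:clt} for $\eta$, and Theorem \ref{thm:dyad} will follow.

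Let $\mu_a$ be the measure on $(0,\infty)^d$ with $\mu_a(B(y))=y^a$, and let $\Pi_{a,\tau}$ be a Poisson process with intensity $\tau\mu_a$. For a Poisson process $\Pi$ and $s\in[0,1]$, form $\Pi^s$ by keeping each point with probability $s$ and adding an independent Poisson process with $1-s$ times the intensity. For infinite configurations we define $\D_xG=\D_xK-\D_xL$ by \eqref{eq:diff}. The next proof shows that for $\Pi_{a,\tau}$ only finitely many terms are nonzero.

\begin{proposition}\label{prop:local}
Assume (H2). For $\omega$-almost every $\theta$ and every $t>0$, put $x=x_{t,\theta}$, $a=\nabla g(\theta)$, $\tau=h_*(\theta)t/(a_1\cdots a_d)$ and $\Pi=\Pi_{a,\tau}$. Then, for $H\in\{K,L\}$ and $s\in[0,1]$,
\[
E\,\xi_H(x,\eta)\to E\,\xi_H(\one,\Pi),\qquad
E\big(\D_xG(\eta)\D_xG(\eta^s)\big)\to E\big(\D_\one G(\Pi)\D_\one G(\Pi^s)\big).
\]
Moreover, if $|\psi_n|$ is tame and $\psi_n(x_{t,\theta})\to\Psi(a,\tau)$ for all these $t,\theta$, then
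\begin{equation}\label{eq:limit}
\frac1{c_{n,d}}\int\psi_n\,d\lambda\to\int\!\!\int_0^\infty\Psi(\nabla g,\tau)\,d\tau\,d\nu.
\end{equation}
\end{proposition}

\begin{proof}
Differentiability of $g$ and the convergence in (H2) depend only on the ray through $\theta$, so both hold for $\omega$-almost every $\theta$. Since $x\to0$, on any fixed cube $(0,m]^d$ the process $\eta/x$ eventually has intensity $h(xy)\phi(xy)/(y_1\cdots y_d)$. With $r=\log(n/t)$,
\[
\phi(xy)=t\exp\big(rg(\theta)-rg(\theta-r^{-1}\log y)\big)\to ty^a.
\]
By \eqref{eq:growth}, the intensity is bounded on the cube by a multiple of $\prod_iy_i^{\alpha-1}$. It therefore converges in $L^1$ on the cube to the density of $\tau\mu_a$. Hence the restriction of $(\eta/x,\eta^s/x)$ to the cube converges in total variation to that of $(\Pi,\Pi^s)$.

We claim that almost surely there is $m$ such that $\xi_H(\one,\zeta)$ and $\D_\one H(\zeta)$ take the same values for all configurations $\zeta$ that agree with $\Pi$ on $(0,m]^d$. Each set $\{y:y_j<\eps\text{ for all }j\ne i\}$ has infinite $\mu_a$-measure. So almost surely, for every $v>0$ there is $m(v)\ge\max_iv_i$ such that $\Pi$ meets each of the $d$ boxes $B((v\vee m(v)e_i)/2)$, where $e_i$ is the $i$th unit vector. No point outside $(0,m(v)]^d$ is then linked to $v$ in any configuration containing $\Pi\cap(0,m(v)]^d$. By \eqref{eq:link}, adding such points one at a time does not change $\xi_H(v,\cdot)$. The same holds for infinitely many points, by compactness of $\Delta$ when $H=L$. Also, only the finitely many $v\in\Pi\cap(0,m(\one)]^d$ contribute to \eqref{eq:diff} at the point $\one$. The maximum of $m(\one)$ and these $m(v)$ proves the claim.

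The claim applies to $\Pi^s$ too, so the random variables in the proposition converge in distribution. Their means converge because Proposition \ref{prop:mom} bounds $\|\D_xG\|_4$ for fixed $t$. Finally, \eqref{eq:limit} follows from dominated convergence in \eqref{eq:polar}. We use $h_*(\theta)\,dt=a_1\cdots a_d\,d\tau$, and the identity $\int_S\psi\,d\omega=d\int_{\{g\le1\}}\psi\,dz$ for functions $\psi$ that are constant on rays.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:mean} and \ref{thm:rho}}

\begin{lemma}\label{lem:game}
For every $a\in(0,\infty)^d$ we have $\int_0^\infty E\,\xi_L(\one,\Pi_{a,\tau})\,d\tau=\rho(a)$.
\end{lemma}

\begin{proof}
Let $A=|a|$, $\Pi=\Pi_{a,1}$ and
\[
R=\max_{w\in\Delta}\ \inf_{y\in\Pi}w\cdot y.
\]
Almost surely the infimum is upper semicontinuous in $w$, zero on the boundary of $\Delta$, and positive inside. So the maximum is attained at an interior point $v$. Since $\Pi_{a,\tau}$ has the law of $\tau^{-1/A}\Pi$, we have $E\,\xi_L(\one,\Pi_{a,\tau})=P(R^A\ge\tau)$. We must therefore compute $E(R^A)$.

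Near $v$, the infimum is a minimum over the finitely many \emph{active} points, those with $v\cdot y=R$. Their convex hull contains $R\one$. Otherwise some vector $e$ has $e\cdot(y-R\one)>0$ for all active $y$. Subtracting a multiple of $v$, we may assume $e\cdot\one=0$, and moving $v$ in the direction $e$ then increases the infimum.

Almost surely any $d$ points of $\Pi$ are linearly independent, no $d+1$ lie on a hyperplane, and no $d-1$ have $\one$ in their linear span. So there are exactly $d$ active points. Conversely, suppose that $y_1,\dots,y_d\in\Pi$ lie on a hyperplane $\{y:v'\cdot y=r\}$ with $v'\in\Delta$, that no point of $\Pi$ lies below it, and that $r\one\in\conv(y_1,\dots,y_d)$. The coefficients of this convex combination are positive. Hence $\min_jw\cdot y_j\le r$ for all $w\in\Delta$, with equality only for $w=v'$. So $r=R$ and $v'=v$, and exactly one set of $d$ points has these properties.

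To apply the Mecke formula, write $y_j=su_j$ with $u_j\in\Delta$, where $s\in(0,\infty)^d$ lists the intercepts of the hyperplane on the axes. Let $du$ be Lebesgue measure in the first $d-1$ coordinates of $\Delta$. Then
\[
dy_1\cdots dy_d=|\det(u_1,\dots,u_d)|\,(s_1\cdots s_d)^{d-1}\,ds\,du_1\cdots du_d.
\]
To check this at $s=\one$, replace the last coordinate of $y_j$ by its coordinate sum $s\cdot u_j$, which makes the Jacobian matrix block triangular. The general case follows by scaling the axes.

Put $\kappa=\prod_i\Gamma(a_i+1)/\Gamma(A+1)$. The region below the hyperplane has $\mu_a$-measure $\kappa s^a$, and the Dirichlet law is $\pi_a(du)=(A\kappa)^{-1}a_1\cdots a_d\,u^{a-\one}du$. Thus
\[
\prod_j\mu_a(dy_j)=|\det(u_1,\dots,u_d)|\,(A\kappa s^a)^d\,\frac{ds}{s_1\cdots s_d}\prod_j\pi_a(du_j).
\]
Substitute $s_i=r/v_i$ with $r>0$ and $v\in\Delta$, so that $ds/\prod_is_i=(dr/r)\,dv/\prod_iv_i$. The condition $r\one\in\conv(y_1,\dots,y_d)$ becomes $v\in\conv(u_1,\dots,u_d)$. With $J(v)=E\big(|\det(U_1,\dots,U_d)|\chi_{\{v\in\conv(U_1,\dots,U_d)\}}\big)$, we obtain
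\[
E(R^A)=\frac1{d!}\int_\Delta\frac{J(v)}{v_1\cdots v_d}\int_0^\infty r^A\big(A\kappa r^Av^{-a}\big)^de^{-\kappa r^Av^{-a}}\,\frac{dr}r\,dv
=\frac{A^{d-1}}\kappa\int_\Delta J(v)\,v^{a-\one}dv.
\]
The last expression equals $A^dE(J(U_0))/(a_1\cdots a_d)=\rho(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
By the Mecke formula, $E(H(\eta))=\int E\,\xi_H(x,\eta)\,\lambda(dx)$. The integrand is at most $k_0(x,x)$, so Proposition \ref{prop:local} applies. The inner integral in \eqref{eq:limit} is $\int_0^\infty e^{-\tau}d\tau=1$ for $H=K$. For $H=L$ it is $\rho(\nabla g)$, by Lemma \ref{lem:game}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rho}]
Let $q\ge1$. Raising coordinate $i$ to the power $q$ maps $\Pi_{a,\tau}$ to the process with $a_i/q$ in place of $a_i$. Since $(y_i^q-1)/q\ge y_i-1$, this map preserves the event $\xi_L(\one,\cdot)=1$: divide the $i$th weight by $q$ and renormalize. Monotonicity now follows from Lemma \ref{lem:game}.

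For $a=\one$, the point $U_0$ is uniform on $\Delta$ and lies in $\conv(U_1,\dots,U_d)$ with conditional probability $|\det(U_1,\dots,U_d)|$. So $\rho(\one)=d^dE(\det(U_1,\dots,U_d)^2)$. Multiply the $U_j$ by independent Gamma$(d)$ variables, each of second moment $d(d+1)$. The resulting matrix has independent standard exponential entries. Its columns are i.i.d.\ with second moment matrix $I+\one\one^T$, so its squared determinant has mean $d!\det(I+\one\one^T)=(d+1)!$. Hence $\rho(\one)=(d+1)!/(d+1)^d$.

For $d=2$, identify $U_j$ with its first coordinate, which has the beta density $b$ with parameters $a_1,a_2$. Let $A=a_1+a_2$. The range of three numbers is half the sum of their pairwise distances, so by symmetry the expectation in \eqref{eq:rho} is $\frac12E|U_1-U_2|$. Differentiation shows that $\int_s^1(t-a_1/A)b(t)\,dt=s(1-s)b(s)/A$. With $\mathrm B$ the beta function,
\[
\tfrac12E|U_1-U_2|=2E\big((U_1-a_1/A)\chi_{\{U_1>U_2\}}\big)=\frac2A\int_0^1s(1-s)b(s)^2ds=\frac{2\,\mathrm B(2a_1,2a_2)}{A\,\mathrm B(a_1,a_2)^2}.
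\]
Multiplying by $A^2/(a_1a_2)$ gives the stated formula.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:clt}}

We treat the moments and the normal approximation in separate lemmas, and write $G=G(\eta)$.

\begin{lemma}\label{lem:var}
For large $n$, both $E(G)$ and $\Var(G)$ lie between positive multiples of $c_{n,d}$. Under (H2), $\Var(G)\sim c_{n,d}\int V(\nabla g)\,d\nu$, where
\begin{equation}\label{eq:V}
V(a)=\int_0^\infty\!\!\int_0^1E\big(\D_\one G(\Pi_{a,\tau})\,\D_\one G(\Pi_{a,\tau}^s)\big)\,ds\,d\tau\in(0,\infty).
\end{equation}
\end{lemma}

\begin{proof}
Put $I_1=E\int(\D_xG)^2\lambda(dx)$ and $I_2=E\iint(\D^2_{x,y}G)^2\lambda(dx)\lambda(dy)$. By Propositions \ref{prop:tame} and \ref{prop:mom}, $E(G)$, $I_1$ and $I_2$ are $O(c_{n,d})$.

For lower bounds, consider $x\in(0,\delta/2]^d$ with $1\le\phi(x)\le2$. By \eqref{eq:polar}, these points have $\lambda$-measure at least $c\,c_{n,d}$ for large $n$. By (H1) and \eqref{eq:growth}, with probability at least $c$ the set $(\eta/x)\cap(0,2]^d$ consists of exactly $d$ points $y^1,\dots,y^d$, with $y^i_i\in(1,\frac32)$ and $y^i_j\in(\frac14,\frac12)$ for $j\ne i$.

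On this event, $\xi_K(\one,\eta/x)=1$. Any point $v>\one$ of $\eta/x$ has $v_i>2$ for some $i$, and so $v>y^i$. Hence $\D_xK=1$. The average of the $y^i$ has all coordinates below $(d+2)/(2d)\le1$, so $\min_iw\cdot y^i<1$ for all $w\in\Delta$. Hence $\xi_L(\one,\eta/x)=0$ and $\D_xL=0$. It follows that $E(G)$ and $I_1$ are at least $c\,c_{n,d}$.

Let $q_j$ be the variance of the $j$th term in the chaos expansion of $G$. Then $\Var(G)=\sum q_j$, $I_1=\sum jq_j$ and $I_1+I_2=\sum j^2q_j$; see \cite[Section 2]{LPS}. As in \cite{ST}, the two integrals control the variance from both sides: the Cauchy--Schwarz inequality gives
\[
I_1^2/(I_1+I_2)\le\Var(G)\le I_1.
\]
This proves the first assertion.

Since $I_1<\infty$, the covariance identity \cite[Theorem 20.2]{LP} gives
\[
\Var(G)=\int\!\!\int_0^1E\big(\D_xG(\eta)\,\D_xG(\eta^s)\big)\,ds\,\lambda(dx).
\]
The integrand is bounded in absolute value by the tame function $\|\D_xG\|_4^2$, so Proposition \ref{prop:local} yields the limit. Taking $f(x)=a_1\cdots a_d\,x^{a-\one}$ and using the first assertion shows that $0<V(a)<\infty$.
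\end{proof}

\begin{lemma}\label{lem:BE}
The Kolmogorov distance between $\tilde G=(G-E(G))/\sqrt{\Var(G)}$ and the standard normal law is $O(c_{n,d}^{-1/2})$.
\end{lemma}

\begin{proof}
Let $u(x)=\|\D_xG\|_4$ and $k(x,y)=\|\D^2_{x,y}G\|_4$. For a square-integrable Poisson functional with positive variance and $I_1<\infty$, \cite[Theorem 1.2]{LPS} and H\"older's inequality bound the distance by
\[
\frac{C\sqrt{I}}{\Var(G)}+\frac{1+\|\tilde G\|_4}{\Var(G)^{3/2}}\int u^3d\lambda,
\]
where $C$ is absolute and
\[
I=\int\Big(\int\big(u(x)+k(x,y)\big)k(x,y)\,\lambda(dx)\Big)^2\lambda(dy)+\int u^4d\lambda+\iint\big(u(x)^2+k(x,y)^2\big)k(x,y)^2\lambda(dx)\lambda(dy).
\]
The fourth moment estimate in \cite[Section 4]{LPS} gives
\[
E(\tilde G^4)\le C+\frac C{\Var(G)^2}\Big(\Big(\int u^2d\lambda\Big)^2+\int u^4d\lambda\Big).
\]
By Propositions \ref{prop:tame} and \ref{prop:mom}, $I$ and the integrals of $u^2$, $u^3$ and $u^4$ are $O(c_{n,d})$. By Lemma \ref{lem:var}, $\Var(G)\ge c\,c_{n,d}$. So $\|\tilde G\|_4=O(1)$, and the bound follows.
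\end{proof}

With Proposition \ref{prop:poisson}, Lemmas \ref{lem:var} and \ref{lem:BE} complete the proofs of Theorems \ref{thm:clt} and \ref{thm:dyad}.

\subsection*{Proof of Theorem \ref{thm:high}}

The claimed limit is continuous in $A\in[0,\infty]$, equals $1$ at $A=0$, and vanishes for $A\ge1$. Since $L_{n,p}$ is nondecreasing in $p$ and lies between $0$ and $K_n$, it suffices to treat $p=d/A$ with $A\in(0,1)$ fixed.

Let $T_1<T_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Put $Z_m=\sum_{j\le m}T_j^{-1/A}$ and $Z=\lim_m Z_m$. This is the classical series for a positive stable variable, and the Laplace functional of the process gives $E(e^{-sZ})=\exp(-\Gamma(1-A)s^A)$. For $b>0$, therefore,
\begin{equation}\label{eq:stable}
E(Z^{-Ab})=\frac1{\Gamma(Ab)}\int_0^\infty s^{Ab-1}e^{-\Gamma(1-A)s^A}ds=\frac{\Gamma(1+b)}{\Gamma(1+Ab)\,\Gamma(1-A)^b}.
\end{equation}

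Write $x=Y_n$ and $\tau=nx_1\cdots x_d$. Given $\tau$, the vector $-\log x$ is $\log(n/\tau)$ times a uniform point of $\Delta$. Let $P_n(\tau)$ be the conditional probability, given $\tau$, that $Y_n$ is counted in $L_{n,p}$.

\begin{lemma}\label{lem:stable}
For every fixed $\tau>0$,
\[
P(Z^{-A}>\tau)\le\liminf P_n(\tau)\le\limsup P_n(\tau)\le P(Z^{-A}\ge\tau).
\]
\end{lemma}

\begin{proof}
For $j<n$, let $y_j$ have coordinates $(Y_{ji}/x_i)^p$. By \eqref{eq:crit}, $Y_n$ is counted if and only if some $w\in\Delta$ has $w\cdot y_j\ge1$ for all $j<n$.

For the lower bound, let $r_j$ be the largest coordinate of $y_j$ and let $i(j)$ be its index. Put $\Sigma=\sum_j1/r_j$. The weight $w=\Sigma^{-1}\sum_je_{i(j)}/r_j$ has $w\cdot y_j\ge1/\Sigma$ for all $j$, so $Y_n$ is counted if $\Sigma\le1$. Given $x$, the $r_j$ are independent, and since $pA=d$,
\[
P(\tau r_j^A\le t\mid x)=P\big(Y_j\le(t/\tau)^{1/d}x\mid x\big)\le t/n.
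\]
The order statistics of $n-1$ uniform variables have the law of $(T_j/T_n)_{j<n}$. Hence $\Sigma$ is stochastically at most $(\tau T_n/n)^{1/A}Z$. As $T_n/n\to1$, the lower bound follows.

For the upper bound, fix $m\ge1$ and $t>1$. The box $B=B(t^{1/d}x)$ has volume $\tau t/n$. The fraction of it inside $Q$ is at least $t^{-k/d}$, where $k$ counts the indices with $-\log x_i<(\log t)/d$. A coordinate of a uniform point of $\Delta$ has density at most $d-1$, so $E(k/d\mid\tau)\le\log t/\log(n/\tau)\to0$. Thus $n$ times the volume of $B\setminus Q$ tends to zero in mean. By the Poisson approximation of the binomial law, the $y_j$ in $(0,t^{1/A})^d$ are within total variation distance $o(1)$ of the restriction of $\Pi_{\one/p,\tau}$ to that cube.

Ordered by their largest coordinates, the points of $\Pi_{\one/p,\tau}$ are $(T_j/\tau)^{1/A}\Theta_j$, where the $\Theta_j$ are i.i.d.\ and independent of the $T_j$. One uniformly chosen coordinate of $\Theta_j$ equals $1$, and the others are independent with distribution function $s^{1/p}$ on $[0,1]$. Hence $P(\Theta_{ji}>s)\le(1+A\log(1/s))/d$. For $j\ne j'$ this gives
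\[
E\sum_i\min(\Theta_{ji},\Theta_{j'i})\le\frac1d\int_0^1\big(1+A\log(1/s)\big)^2ds\le\frac5d.
\]
A sum of nonnegative numbers is at most their maximum plus the sum of their pairwise minima. So the largest coordinate of $\Theta_1+\dots+\Theta_m$ tends to $1$ in probability.

The convex combination of the first $m$ points with coefficients $T_j^{-1/A}/Z_m$ is
\[
(\Theta_1+\dots+\Theta_m)\big/(\tau^{1/A}Z_m).
\]
If all its coordinates are below $1$, no $w\in\Delta$ has scalar product at least $1$ with each of these points. The $m$ points lie in $(0,t^{1/A})^d$ when $T_m<\tau t$. Therefore
\[
\limsup P_n(\tau)\le P(\tau^{1/A}Z_m\le1)+P(T_m\ge\tau t).
\]
Let $t\to\infty$ and then $m\to\infty$.
\end{proof}

The product of $d$ independent uniform variables has density $(-\log s)^{d-1}/(d-1)!$. Hence
\[
\frac{E(L_{n,p})}{c_{n,d}}=\int_0^nP_n(\tau)\Big(1-\frac{\log\tau}{\log n}\Big)^{d-1}d\tau.
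\]
The same formula holds for $K_n$ with $(1-\tau/n)^{n-1}$ in place of $P_n(\tau)$, and $P_n(\tau)\le(1-\tau/n)^{n-1}\le e^{-\tau/2}$. The second factor tends to $\tau^{-\gamma}$. For any fixed $\gamma'\in(\gamma,1)$ it is eventually at most $\max(1,\tau^{-\gamma'})$. The two bounds in Lemma \ref{lem:stable} agree for almost every $\tau$. With $b=1-\gamma$, dominated convergence gives
\[
\frac{E(K_n)}{c_{n,d}}\to\Gamma(b),\qquad
\frac{E(L_{n,p})}{c_{n,d}}\to\int_0^\infty\tau^{b-1}P(Z^{-A}>\tau)\,d\tau=\frac{E(Z^{-Ab})}b.
\]
Theorem \ref{thm:high} now follows from \eqref{eq:stable}. \qed

\begin{thebibliography}{99}
\bibitem{HXCH} K.-J. Hsiao, K. S. Xu, J. Calder, and A. O. Hero III, ``Multi-criteria similarity-based anomaly detection using Pareto depth analysis,'' arXiv:1508.04887, 2015.
\bibitem{BNS} O. Barndorff-Nielsen and M. Sobel, ``On the distribution of the number of admissible points in a vector random sample,'' \emph{Theory Probab. Appl.}, vol. 11, 1966.
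\bibitem{Bar} Y. Baryshnikov, ``Supporting-points processes and some of their applications,'' \emph{Probab. Theory Related Fields}, vol. 117, 2000.
\bibitem{BDHT} Z.-D. Bai, L. Devroye, H.-K. Hwang, and T.-H. Tsai, ``Maxima in hypercubes,'' \emph{Random Structures Algorithms}, vol. 27, 2005.
\bibitem{BM} C. Bhattacharjee and I. Molchanov, ``Gaussian approximation for sums of region-stabilizing scores,'' \emph{Electron. J. Probab.}, vol. 27, 2022.
\bibitem{JZ} R. Jacobovic and O. Zuk, ``A phase transition for the probability of being a maximum among random vectors with general iid coordinates,'' arXiv:2112.15534.
\bibitem{IJ} A. Ilienko and B. Jin, ``Pareto points in growing dimensions,'' arXiv:2603.18698, 2026.
\bibitem{Li} D. Li, ``Convexification of a noninferior frontier,'' \emph{J. Optim. Theory Appl.}, vol. 88, 1996.
\bibitem{AW} F. Affentranger and J. A. Wieacker, ``On the convex hull of uniform random points in a simple $d$-polytope,'' \emph{Discrete Comput. Geom.}, vol. 6, 1991.
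\bibitem{RS} A. R\'enyi and R. Sulanke, ``\"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 2, 1963.
\bibitem{BB} I. B\'ar\'any and C. Buchta, ``Random polytopes in a convex polytope, independence of shape, and concentration of vertices,'' \emph{Math. Ann.}, vol. 297, 1993.
\bibitem{BGT} F. Besau, A. Gusakova, and C. Th\"ale, ``Random polytopes in convex bodies: Bridging the gap between extremal containers,'' arXiv:2411.19163, 2024.
\bibitem{BR} I. B\'ar\'any and M. Reitzner, ``Poisson polytopes,'' \emph{Ann. Probab.}, vol. 38, 2010.
\bibitem{CY} P. Calka and J. E. Yukich, ``Variance asymptotics and scaling limits for random polytopes,'' \emph{Adv. Math.}, vol. 304, 2017.
\bibitem{CQ} P. Calka and G. Quilan, ``Limit theory for the first layers of the random convex hull peeling in a simple polytope,'' arXiv:2410.05868, 2024.
\bibitem{GRT} A. Gusakova, M. Reitzner, and C. Th\"ale, ``Variance expansion and Berry--Esseen bound for the number of vertices of a random polygon in a polygon,'' \emph{Ann. H. Lebesgue}, vol. 6, 2023.
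\bibitem{LPS} G. Last, G. Peccati, and M. Schulte, ``Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization,'' \emph{Probab. Theory Related Fields}, vol. 165, 2016; arXiv:1401.7568.
\bibitem{ST} M. Schulte and V. Trapp, ``Lower bounds for variances of Poisson functionals,'' \emph{Electron. J. Probab.}, vol. 29, 2024.
\bibitem{SB} B. Silverman and T. Brown, ``Short distances, flat triangles and Poisson limits,'' \emph{J. Appl. Probab.}, vol. 15, 1978.
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Jan} S. Janson, ``New versions of Suen's correlation inequality,'' \emph{Random Structures Algorithms}, vol. 13, 1998.
\bibitem{AGG} R. Arratia, L. Goldstein, and L. Gordon, ``Two moments suffice for Poisson approximations: The Chen--Stein method,'' \emph{Ann. Probab.}, vol. 17, 1989.
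\end{thebibliography}

\end{document}
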